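\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}

\begin{document}
\title{\textbf{Optimal asymptotic representations of every order for Spearman's footrule under independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the hypothesis of independence, Xia, Guan and Xu represented Spearman's footrule correlation coefficient by a double sum and by a sum of independent variables, with remainders $o_p(n^{-1/2})$. We determine how far such representations can be improved under the same hypothesis. A representation has order $k$ if it is a sum of arbitrary functions of at most $k$ of the $n$ observations each. The two known representations have mean square errors asymptotic to $8/(5n^2)$ and $2/n^2$, and the second is asymptotically optimal for order one. We construct a representation of order two with remainder $O_p(n^{-5/4})$, and prove that no representation of any fixed order has remainder $o_p(n^{-5/4})$. More precisely, the smallest mean square error for order $k$ is of size $n^{-3}k^{-3/2}(n-k)^{1/2}$, and we find its asymptotic value, including the constant, uniformly over $2\le k\le n-1$. The proofs rest on an exact diagonalization of the null Hoeffding decomposition of all bivariate linear rank statistics.
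\end{abstract}

\noindent\textbf{Keywords}: Asymptotic representation; Spearman's footrule; Hoeffding decomposition; Lower bound; Discrete Chebyshev polynomials

\section{Introduction}

Spearman's footrule \citep{spearman1906} measures the association between two variables through the total absolute difference of their ranks; see \citet{genest2010} for a review. Its null distribution is well understood. \citet{diaconis1977} obtained asymptotic normality from the combinatorial central limit theorem of \citet{hoeffding1951}, and \citet{sen1983} gave a martingale approach. For general linear rank statistics, a Berry--Esseen bound and conditions for Edgeworth expansions are due to \citet{bolthausen1984} and \citet{schneller1989}.

Many arguments need more than the distribution. They replace the rank statistic itself by a simpler function of the independent observations, following \citet{hajek1968}; see \citet{ruymgaart1973} for tests of independence. For the footrule coefficient $\varphi_n$, \citet{xia2025} gave two such representations under independence. The first, $\varphi_n'$, is a double sum, and the second, $\varphi_n''$, is its H\'ajek projection. Their proofs show that $\varphi_n-\varphi_n'=o_p(n^{-1/2})$ and $\varphi_n'-\varphi_n''=O_p(n^{-1})$. The expansion of the empirical copula process \citep{segers2012} gives a remainder $n^{-3/4}$ up to logarithms.

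Having a single sum and a double sum side by side raises a question: how much is gained by passing to sums over pairs, triples, or $k$-tuples of observations? For Kendall's tau and Spearman's rho, the remainder disappears at $k=2$ and $k=3$ respectively \citep{hoeffding1948}. For a U-statistic with a fixed square integrable kernel, $k$-tuples leave a remainder $O_p(n^{-(k+1)/2})$.

We answer the question for the footrule under independence, for every $k$. The best remainder is of size $n^{-1}$ for $k=1$ and of size $n^{-5/4}$ for $k=2$, and it stays of size $n^{-5/4}$ for every fixed $k\ge3$. This holds in mean square and in probability, and the summands may depend on $n$ in any way. Our main result, Theorem \ref{thm:main}, is a single formula for the asymptotic optimal mean square error over the whole range $2\le k\le n-1$. It shows, for example, that a root mean square error $O(n^{-3/2})$ requires $k$ to grow at least like $n^{1/3}$. An upper bound $O_p(n^{-1})$ for $k=1$ is within reach of standard variance inequalities, and we do not regard it as new. We know of no earlier lower bounds for representations of the footrule of higher order.

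Informally, the exponent comes from the corner of the absolute value. About $\sqrt n$ observations lie within $n^{-1/2}$ of the diagonal, and each contributes a nonlinear term of size $n^{-3/2}$ to $\varphi_n$. Their sum fluctuates on the scale $n^{1/4}n^{-3/2}=n^{-5/4}$. Quarter powers arise for a similar reason in the Bahadur representation of quantiles \citep{kiefer1967}.

The proof takes a different route. We expand the score $|r-s|$ in discrete Chebyshev polynomials and show that the resulting rank statistics remain orthogonal at every level of the Hoeffding decomposition. The variance of each is spread over the levels according to an explicit law built from two beta-binomial variables. The coefficient matrix of $|r-s|$ has only three nonzero diagonals, so the optimal error reduces to a one-dimensional sum. Section \ref{sec:results} states the results, Section \ref{sec:num} illustrates them, and Appendix \ref{app} contains the proofs.

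\section{Asymptotic representations and lower bounds}\label{sec:results}

Table \ref{tab:summary} lists the representations considered in this section and their errors.

\begin{table}[htbp]
\centering
\caption{Representations of $\varphi_n$ and their mean square errors under independence.}
\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
 & Notation & Location & Order & Mean square error\\
\midrule
First representation & $\varphi_n'$ & Formula \eqref{eq:known} & 2 & $\sim\frac85n^{-2}$\\
Second representation & $\varphi_n''$ & Formula \eqref{eq:known} & 1 & $\sim2n^{-2}$\\
Third representation & $\varphi_n'''$ & Formula \eqref{eq:third} & 2 & $\asymp n^{-5/2}$\\
Best of order 1 & & Theorem \ref{thm:third} & 1 & $\sim2n^{-2}$\\
Best of order $2\le k<n$ & & Theorem \ref{thm:main} & $k$ & $\asymp n^{-3}k^{-3/2}(n-k)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $X$ and $Y$ are independent with continuous distribution functions $F$ and $G$, and $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, is an i.i.d.\ sample of size $n\ge3$. Put $U_i=F(X_i)$, $V_i=G(Y_i)$ and $Z_i=(U_i,V_i)$. With $R_i$ and $S_i$ the ranks of $X_i$ and $Y_i$, the footrule coefficient is
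\[
\varphi_n=1-\frac{3}{n^2-1}\sum_{i=1}^n|R_i-S_i|.
\]
Let $h(u,v)=|u-v|+u(1-u)+v(1-v)-\frac23$. The two representations of \citet{xia2025} can be written as
\begin{equation}\label{eq:known}
\varphi_n''=-\frac3{n+1}\sum_{i=1}^nh(U_i,V_i),\qquad
\varphi_n'=\varphi_n''+\frac3{n^2-1}\sum_{i\ne j}h(U_i,V_j).
\end{equation}

A \emph{representation of order $k$} is a random variable
\[
W=\sum_{A\subseteq[n],\ |A|\le k}g_A(Z_i:i\in A)
\]
with real measurable functions $g_A$, which may depend on $A$ and $n$. Let $\cU_k$ be the class of these variables. It contains all U-statistics and V-statistics of degree at most $k$. For a square integrable statistic $T$, define
\[
\cE_k(T)=\inf_{W\in\cU_k}\E(T-W)^2 .
\]

We first compute this quantity for every bivariate linear rank statistic. Let $p_0,\dots,p_{n-1}$ be the discrete Chebyshev polynomials, that is, the orthonormal polynomials of the uniform distribution on $[n]$, with positive leading coefficients. For $1\le l\le n-1$, let $J_l$ have the beta-binomial law
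\begin{equation}\label{eq:J}
\Prob(J_l=j)=\binom{l+j}{j}\binom{n-1-j}{l-j}\Big/\binom{n+l}{l},\qquad 0\le j\le l .
\end{equation}
Take two independent random subsets $D,D'$ of $[n-1]$, with sizes distributed as $J_l$ and $J_m$, each uniform given its size. Put $K_{lm}=1+|D\cup D'|$.

\begin{theorem}[\textbf{Linear rank statistics}]\label{thm:general}
Let $X$ and $Y$ be independent, and let $T=\sum_ia(R_i,S_i)$, where $a(r,s)=\sum_{l,m=0}^{n-1}a_{lm}p_l(r)p_m(s)$ is any real array. For $1\le k\le n-1$,
\begin{equation}\label{eq:diag}
\cE_k(T)=\sum_{l,m=1}^{n-1}a_{lm}^2\,\tau_{lm}(k),
\end{equation}
where the numbers $\tau_{lm}(k)$, given explicitly in \eqref{eq:tau}, do not depend on the array. They satisfy
\begin{equation}\label{eq:compare}
|\tau_{lm}(k)-n\,\Prob(K_{lm}>k)|\le13
\end{equation}
and, for $k\ge2$ and an absolute constant $C$,
\begin{equation}\label{eq:low}
\tau_{lm}(k)\le Cn\min\Big\{1,\frac{\max(l,m)^4}{(nk)^2}\Big\}.
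\end{equation}
\end{theorem}

Roughly, order $k$ captures the polynomial components of the score up to degree $\sqrt{nk}$. Applying the theorem to $|r-s|$ gives the main result.

\begin{theorem}[\textbf{The best representation of each order}]\label{thm:main}
Let $X$ and $Y$ be independent, and put $\omega=\sqrt{1-k/n}$. As $n\to\infty$, uniformly over $2\le k\le n-1$,
\begin{equation}\label{eq:main}
\cE_k(\varphi_n)=(1+o(1))\,\frac{9}{32n^3}\,
\frac{\Gamma(k-\frac32)}{\Gamma(k)}\,\frac{\Gamma(n-k+\frac12)}{\Gamma(n-k)}\,
(4-3\omega)(1+\omega)^{3/2}.
\end{equation}
In particular, for every fixed $k\ge2$,
\begin{equation}\label{eq:fixed}
\lim_{n\to\infty}n^{5/2}\,\cE_k(\varphi_n)=\frac{9\sqrt2}{16}\,\frac{\Gamma(k-\frac32)}{(k-1)!}.
\end{equation}
\end{theorem}

The rate in \eqref{eq:fixed} is reached by one correction to $\varphi_n'$, whose kernel does not depend on $n$. Put $\zeta_t(x)=\mathbb I(x\le t)-t$ and $\psi(u,v,w)=2\zeta_u(v)\zeta_u(w)+h(v,w)$.

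\begin{theorem}[\textbf{The third asymptotic representation}]\label{thm:third}
Let $X$ and $Y$ be independent, and define
\begin{equation}\label{eq:third}
\varphi_n'''=\varphi_n'-\frac3{n^2-1}\sum_{i\ne j}\big\{\psi(U_i,V_i,U_j)+\psi(V_i,U_i,V_j)\big\}\in\cU_2 .
\end{equation}
Then $\E(\varphi_n-\varphi_n''')^2=O(n^{-5/2})$. Moreover,
\[
n^2\,\E(\varphi_n-\varphi_n')^2\to\frac85,\qquad
n^2\,\E(\varphi_n-\varphi_n'')^2\to2,\qquad
n^2\,\cE_1(\varphi_n)\to2 .
\]
\end{theorem}

A lower bound in mean square does not by itself exclude a smaller remainder in probability. The last theorem does so, with no moment condition on the representation.

\begin{theorem}[\textbf{The lower bound in probability}]\label{thm:prob}
Let $X$ and $Y$ be independent, and fix $k\ge1$. Put $\varepsilon_n=n^{-1}$ if $k=1$ and $\varepsilon_n=n^{-5/4}$ if $k\ge2$. There is $c_k>0$ such that, for all sufficiently large $n$,
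\[
\inf_{W\in\cU_k}\Prob\big(|\varphi_n-W|\ge c_k\varepsilon_n\big)\ge c_k .
\]
\end{theorem}

\begin{remark}
The lower bounds concern representations computed from the same sample as $\varphi_n$, as in the proofs of \citet{xia2025}. They make no claim about how closely the distribution of $\varphi_n$ can be approximated.
\end{remark}

\begin{remark}
The optimality of the truncated Hoeffding decomposition is classical; see \citet{efron1981} and Section 11.4 of \citet{vaart1998}. The closest structural results that we know are those of \citet{janson2015} and \citet{evenzohar2020}, who decompose the counts of permutation patterns of fixed length, and of \citet{evenzohar2020words}, who use discrete orthogonal polynomials for subword counts. Those counts are U-statistics of fixed degree. Here the relevant polynomial degrees range from $\sqrt n$ to $n$, which is why we work with exact formulas.
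\end{remark}

\section{Numerical illustration}\label{sec:num}

The values in this section are calculated from formulas, without simulation, and are not used in the proofs.

\subsection{An exact check of the decomposition}
Let $n=3$ and $k=2$. Formulas \eqref{eq:c} and \eqref{eq:tau} give $c_{11}=-2/9$, $c_{22}=-2/27$, $\tau_{11}(2)=3/32$ and $\tau_{22}(2)=2979/800$. By \eqref{eq:phi} and Theorem \ref{thm:general},
\[
\cE_2(\varphi_3)=\frac{81}{64}\Big(\frac4{81}\cdot\frac3{32}+\frac4{729}\cdot\frac{2979}{800}\Big)=\frac{203}{6400}.
\]
This can also be found directly. Let $\chi$ indicate that the two rankings are opposite. Then $\varphi_3-\frac34\chi$ is an affine function of Kendall's tau, so it lies in $\cU_2$. The conditional expectations of $\chi$ given one, two and three observations have variances $13/1800$, $5/144$ and $5/36$. Hence $\cE_2(\varphi_3)=\frac9{16}\big(\frac5{36}-\frac{15}{144}+\frac{39}{1800}\big)=\frac{203}{6400}$.

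\subsection{The cost of higher accuracy}
Table \ref{tab:const} gives the limits in \eqref{eq:fixed}. By \eqref{eq:main}, for $5/4<\gamma<2$, the smallest order that gives root mean square error at most $n^{-\gamma}$ is of size $n^{(4\gamma-5)/3}$. At the far end of the range, $\cE_{n-1}(\varphi_n)\sim\frac{9\sqrt\pi}{16}n^{-9/2}$.

\begin{table}[htbp]
\centering
\caption{The optimal constants for fixed orders.}
\label{tab:const}
\begin{tabular}{ccccccc}
\toprule
 & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=6$ & $k=10$\\
\midrule
$\lim n^{5/2}\cE_k(\varphi_n)$ & 1.410 & 0.352 & 0.176 & 0.110 & 0.077 & 0.031\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Under independence, the second representation of \citet{xia2025} is asymptotically the best one of order one in mean square. Their first representation reduces the mean square error by one fifth, and one further double sum reduces the remainder from $n^{-1}$ to $n^{-5/4}$. No fixed order improves this rate. Formula \eqref{eq:main} gives the asymptotic gain from letting the order grow with the sample size.

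\appendix
\section{Appendix}\label{app}

The letter $C$ denotes absolute constants that may change from line to line, and $(x)_j=x(x-1)\cdots(x-j+1)$. A square integrable function $T$ of independent variables has the orthogonal Hoeffding decomposition $T=\sum_AT^A$. The component $T^A$ depends only on the variables indexed by $A$ and integrates to zero in each of them. For functions of $Z_1,\dots,Z_n$,
\begin{equation}\label{eq:hoeffding}
\cE_k(T)=\sum_{|A|>k}\E(T^A)^2 .
\end{equation}
This needs no integrability of the individual $g_A$. Indeed, every mixed difference of $W\in\cU_k$ in $k+1$ distinct observations vanishes. If $W$ is square integrable, integrating these differences gives $W^A=0$ for $|A|>k$.

Let $L_l$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients, and put
\[
\lambda_l=l(l+1),\qquad \beta_l=\prod_{i=1}^l\frac{n-i}{n+i}.
\]
Let $\mathcal A$ be the birth and death generator on $[n]$ given by
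\[
(\mathcal Af)(r)=r(n-r)\{f(r+1)-f(r)\}+(r-1)(n-r+1)\{f(r-1)-f(r)\}.
\]

The first lemma collects known facts. Part (b) is the singular value decomposition of the beta-binomial model; see \citet{diaconis2008}. The second identity in (c) goes back to \citet{anderson1952} for $j=1$; for general $j$, see \citet{pycke2003}. We include short proofs of these two.

\begin{lemma}\label{lem:poly}
Let $1\le l,m\le n-1$ and $0\le j\le l$. Then:
\begin{enumerate}
\item[(a)] $\mathcal Ap_l=-\lambda_lp_l$.
\item[(b)] $\E[p_l(R_1)\mid U_1=u]=\sqrt{\beta_l}\,L_l(u)$.
\item[(c)] The derivatives of the Legendre polynomials satisfy
\begin{align*}
\int_0^1\{u(1-u)\}^jL_l^{(j)}(u)L_m^{(j)}(u)\,du&=\delta_{lm}\frac{(l+j)!}{(l-j)!},\\
\int_0^1\!\!\int_0^1\{\min(u,t)-ut\}^jL_l^{(j)}(t)L_m^{(j)}(u)\,dt\,du&=\delta_{lm}\frac{j}{\lambda_l}\frac{(l+j)!}{(l-j)!}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
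Part (a) is the difference equation of the Hahn polynomials with parameters $(0,0)$ \citep[Section 9.5]{koekoek2010}. The first identity in (c) is the orthogonality of the associated Legendre functions.

For (b), $R_1-1$ is $\mathrm{Bin}(n-1,u)$ given $U_1=u$, and $U_1$ is $\mathrm{Beta}(r,n+1-r)$ given $R_1=r$. The two conditional expectation operators are adjoint. They preserve the degree $d\le n-1$ of a polynomial and multiply its leading coefficient by $(n-1)_d$ and $1/(n+d)_d$ respectively. Hence they send $p_l$ to $\sigma L_l$ and $L_l$ to $\sigma p_l$, with $\sigma>0$ and $\sigma^2=(n-1)_l/(n+l)_l=\beta_l$.

The second identity in (c) is clear for $j=0$. For $j\ge1$, put
\[
(\mathcal Kf)(u)=u^{-j}\int_0^ut^jf(t)\,dt+(1-u)^{-j}\int_u^1(1-t)^jf(t)\,dt .
\]
Then $\{u(1-u)\}^j\mathcal Kf(u)=\int_0^1\{\min(u,t)-ut\}^jf(t)\,dt$, so $\mathcal K$ is symmetric for the weight $\{u(1-u)\}^j$. For $f(t)=t^d$,
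\[
\mathcal Kf(u)=\frac{u^{d+1}}{j+d+1}+\sum_{i=0}^d\binom di\frac{(-1)^i(1-u)^{i+1}}{j+i+1}.
\]
The terms in $u^{d+1}$ cancel, and the coefficient of $u^d$ is $\frac{d+1}{j+d+1}-\frac d{j+d}=j/\lambda_{j+d}$. Thus the orthogonal polynomial of degree $d$ for this weight, which is $L_{j+d}^{(j)}$, is an eigenfunction with eigenvalue $j/\lambda_{j+d}$. The second identity now follows from the first.
\end{proof}

Let $H=I-n^{-1}\mathbf 1\mathbf 1^\top$ be the centring matrix. For a nonempty $B\subseteq[n]$ with $b=|B|$, we use three orthogonal projections of $\mathbb R^n$:
\begin{itemize}
\item $I_B$, onto the vectors supported on $B$;
\item $\Pi_B$, onto the vectors supported on $B$ whose coordinates sum to zero;
\item $\Lambda_B$, onto the span of $H\mathbf 1_B$, so that $\Lambda_{[n]}=0$.
\end{itemize}
They satisfy $\Pi_B\Lambda_B=0$ and
\begin{equation}\label{eq:HIH}
HI_BH=\Pi_B+(1-b/n)\Lambda_B .
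\end{equation}
For $1\le l\le n-1$ and $1\le b\le l+1$, define
\[
x_l(b)=\frac{\Prob(J_l=b-1)}{\binom{n-1}{b-1}},\qquad
\theta_l(b)=\frac{n}{n-b}\Big(1-\frac{b(b-1)}{\lambda_l}\Big),\qquad
N_{l,B}=\Pi_B+\theta_l(b)\Lambda_B,
\]
with $\theta_l(n)=0$ by convention. For $b>l+1$, put $x_l(b)=0$; such sets are omitted from the sums below. Since $b(b-1)\le\lambda_l\le n(n-1)$,
\begin{equation}\label{eq:theta}
0\le\theta_l(b)\le1+\frac b{n-1}\le2\qquad\text{for }b\le\min(l+1,n-1).
\end{equation}

\begin{lemma}\label{lem:cov}
For $1\le l\le n-1$, let $\bxi_l=(p_l(R_1),\dots,p_l(R_n))^\top$, and let $\bxi_l^B$ be its Hoeffding components with respect to $U_1,\dots,U_n$. Then $\bxi_l^\emptyset=0$, and for nonempty $B$,
\[
\E\big[\bxi_l^B(\bxi_m^B)^\top\big]=\delta_{lm}\,x_l(b)\,N_{l,B}.
\]
\end{lemma}

\begin{proof}
Given $U_i=u$, the variable $p_l(R_i)$ is a symmetric function of the indicators $\mathbb I(U_t\le u)$, $t\ne i$. It therefore has a multilinear expansion $\sum_{D\subseteq[n]\setminus\{i\}}\gamma_{|D|}(u)\prod_{t\in D}\zeta_u(U_t)$. Replace the indicators by independent Bernoulli variables with mean $u'$ and take expectations. Lemma \ref{lem:poly}(b) gives
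\[
\sqrt{\beta_l}\,L_l(u')=\sum_j\binom{n-1}j\gamma_j(u)(u'-u)^j .
\]
Taylor's formula identifies the $\gamma_j$, and we obtain
\begin{equation}\label{eq:expansion}
p_l(R_i)=\sum_{D\subseteq[n]\setminus\{i\}}\Psi_{l,D},\qquad
\Psi_{l,D}=\frac{\sqrt{\beta_l}\,L_l^{(|D|)}(U_i)}{(n-1)_{|D|}}\prod_{t\in D}\zeta_{U_i}(U_t).
\end{equation}
The term $\Psi_{l,D}$ integrates to zero in each $U_t$, $t\in D$. Let $\bar\Psi_{l,D}$ be its integral over $U_i$. Then the Hoeffding components of $p_l(R_i)$ indexed by $D$ and $D\cup\{i\}$ are $\bar\Psi_{l,D}$ and $\Psi_{l,D}-\bar\Psi_{l,D}$.

Writing out the factorials in \eqref{eq:J} gives
\begin{equation}\label{eq:x}
x_l(j+1)=\frac{\beta_l\,(l+j)!}{(l-j)!\,\{(n-1)_j\}^2},\qquad 0\le j\le l .
\end{equation}
Since $\E\,\zeta_u(U_1)\zeta_t(U_1)=\min(u,t)-ut$, Lemma \ref{lem:poly}(c) yields, for $|D|=j$,
\[
\E\,\Psi_{l,D}\Psi_{m,D}=\delta_{lm}x_l(j+1),\qquad
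\E\,\bar\Psi_{l,D}\bar\Psi_{m,D}=\delta_{lm}x_l(j+1)\,j/\lambda_l .
\]
The matrix $M=\E[\bxi_l^B(\bxi_m^B)^\top]$ therefore has diagonal entries
\begin{equation}\label{eq:entries}
M_{ii}=\delta_{lm}x_l(b)\Big(1-\frac{b-1}{\lambda_l}\Big)\quad(i\in B),\qquad
M_{ii}=\delta_{lm}x_l(b+1)\frac b{\lambda_l}\quad(i\notin B).
\end{equation}

These entries determine $M$. The coordinates of $\bxi_l^B$ sum to zero, and those outside $B$ are equal by symmetry. Thus $\bxi_l^B$ lies in the range of $\Pi_B+\Lambda_B$. Also, $M$ commutes with the permutations of $B$. These act on the range of $\Pi_B$ by the standard representation and on the range of $\Lambda_B$ trivially. By Schur's lemma, $M=y\Pi_B+z\Lambda_B$ for scalars $y,z$. For $b<n$, this matrix has diagonal entries
\[
y\Big(1-\frac1b\Big)+z\,\frac{n-b}{nb}\quad(i\in B),\qquad z\,\frac b{n(n-b)}\quad(i\notin B).
\]
By \eqref{eq:x}, $x_l(b+1)=x_l(b)\{\lambda_l-b(b-1)\}/(n-b)^2$. Comparison with \eqref{eq:entries} gives first $z=\delta_{lm}x_l(b)\theta_l(b)$, and then $y=\delta_{lm}x_l(b)$ if $b\ge2$. If $b=1$, then $\Pi_B=0$. Finally, if $b=n$, then $x_l(n)\ne0$ only for $l=n-1$, and \eqref{eq:entries} again gives $y=\delta_{lm}x_l(n)$.
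\end{proof}

\begin{lemma}\label{lem:K}
Let $1\le l,m\le n-1$. Put $\mu_l=\lambda_l/(n+1)$ and $\bar\mu_l=n-1-\mu_l$. Then
\[
\E(J_l)_j=\frac{(l)_j(l+j)_j}{(n+j)_j},\qquad \E J_l=\mu_l,\qquad
\Var J_l\le\min(\mu_l,3\bar\mu_l),\qquad \bar\mu_l\ge\frac{n-l}2 .
\]
Moreover, $K=K_{lm}$ satisfies
\[
\E(K-1)=\mu_l+\mu_m-\frac{\mu_l\mu_m}{n-1},\qquad
\E(n-K)=\frac{\bar\mu_l\bar\mu_m}{n-1},
\]
and $\Var K\le7\min\{\E(K-1),\E(n-K)\}$.
\end{lemma}

\begin{proof}
The law \eqref{eq:J} is beta-binomial with $l$ trials and parameters $(l+1,n-l)$. This gives the factorial moments and $\Var J_l=\mu_l(\bar\mu_l+1)/(n+2)$. We have
\[
\bar\mu_l=\frac{(n-l)(n+l+1)}{n+1}-1\ge n-l-1,\qquad
\bar\mu_l\ge\bar\mu_{n-1}=\frac{n-1}{n+1}\ge\frac12 .
\]
The bounds on $\bar\mu_l$ and $\Var J_l$ follow.

Given $|D|$ and $|D'|$, both $|D\cap D'|$ and $n-K$ are hypergeometric, and they differ by a constant. The conditional mean of $n-K$ is $(n-1-|D|)(n-1-|D'|)/(n-1)$, which gives the two expectations. A hypergeometric variance is at most the mean. The variance decomposition formula therefore gives
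\[
\Var K\le\frac{\min(\mu_l\mu_m,\bar\mu_l\bar\mu_m)+\bar\mu_m\Var J_l+\bar\mu_l\Var J_m}{n-1}.
\]
This is at most $7\E(n-K)$. It is also at most $3\max(\mu_l,\mu_m)\le3\E(K-1)$.
\end{proof}

\begin{lemma}\label{lem:coef}
Write $|r-s|/n=\sum_{l,m=0}^{n-1}c_{lm}p_l(r)p_m(s)$, and put
\[
\alpha_l=\Big\{\frac{l(l+2)}{4(2l+1)(2l+3)}\Big(1-\frac{(l+1)^2}{n^2}\Big)\Big\}^{1/2},\qquad0\le l\le n-1 .
\]
Among the coefficients with both indices in $[n-1]$, the only nonzero ones are
\begin{equation}\label{eq:c}
c_{ll}=-\frac2{\lambda_l}\Big(\frac14-\alpha_l^2-\alpha_{l-1}^2\Big),\qquad
c_{l,l+2}=c_{l+2,l}=\frac{2\alpha_l\alpha_{l+1}}{\sqrt{\lambda_l\lambda_{l+2}}}.
\end{equation}
In particular, $|c_{lm}|\le Cl^{-2}$ for $l,m\ge1$. If $l\to\infty$ and $l/n\to x\in[0,1]$, then
\begin{equation}\label{eq:weight}
l^4\sum_{m=1}^{n-1}c_{lm}^2\to\frac{3+2x^2+3x^4}{32}.
\end{equation}
\end{lemma}

\begin{proof}
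Let $q_l(t)=\{p_l(t+1)-p_l(t)\}/\sqrt{\lambda_l}$ for $t\in[n-1]$. Summing Lemma \ref{lem:poly}(a) gives
\[
\sum_{r\le t}p_l(r)=-t(n-t)q_l(t)/\sqrt{\lambda_l}.
\]
Summation by parts shows that the $q_l$, of degree $l-1$, are orthonormal for the weight $t(n-t)/n$. They are therefore Hahn polynomials with parameters $(1,1)$. With $y=t/n-\frac12$, their recurrence \citep[Section 9.5]{koekoek2010} reads $yq_l=\alpha_lq_{l+1}+\alpha_{l-1}q_{l-1}$ on $[n-1]$, where $\alpha_0=\alpha_{n-1}=0$.

Since $|r-s|=\sum_t\{\mathbb I(r\le t)-\mathbb I(s\le t)\}^2$, we obtain for $l,m\ge1$
\[
c_{lm}=-\frac2{n^3}\sum_t\sum_{r\le t}p_l(r)\sum_{s\le t}p_m(s)
=-\frac2{\sqrt{\lambda_l\lambda_m}}\sum_t\frac{t(n-t)}n\Big(\frac14-y^2\Big)q_l(t)q_m(t).
\]
The recurrence now gives \eqref{eq:c}. In the stated limit, $\alpha_l^2\to(1-x^2)/16$, so the left side of \eqref{eq:weight} tends to $(1+x^2)^2/16+2(1-x^2)^2/64$.
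\end{proof}

The last lemma is a standard moment bound, proved by the exchangeable pair method of \citet{chatterjee2007}.

\begin{lemma}\label{lem:four}
Let $a$ be an $n\times n$ array whose entries sum to zero. Put $T=\sum_ia(R_i,S_i)$ and $v=n^{-1}\sum_{r,s}a(r,s)^2$. Then $\E T^4\le144\,v\,(2v+\max a^2)$.
\end{lemma}

\begin{proof}
Write $T=\sum_ra(r,\pi(r))$ with $\pi$ a uniform permutation, and put $\Sigma=\sum_ra(r,\pi(r))^2$. Obtain $T'$ by exchanging the values of $\pi$ at two independent uniform positions. The pair $(T,T')$ is exchangeable, $\E(T-T'\mid\pi)=2T/n$, and $\E\{(T-T')^2\mid\pi\}\le8(\Sigma+v)/n$. Hence
\[
\E T^4=\frac n4\E\{(T-T')(T^3-T'^3)\}\le\frac{3n}4\E\{T^2(T-T')^2\}\le6\,\E\{T^2(\Sigma+v)\}.
\]
Since $\E\Sigma=v$, the Cauchy--Schwarz inequality gives $\E T^4\le144\,\E\Sigma^2$. Expanding the square gives $\E\Sigma^2\le v\max a^2+nv^2/(n-1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
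Let $\bfeta_m=(p_m(S_1),\dots,p_m(S_n))^\top$, with Hoeffding components $\bfeta_m^{B'}$ with respect to $V_1,\dots,V_n$. Then
\begin{equation}\label{eq:Tlm}
T-\E T=\sum_{l,m\ge1}a_{lm}T_{lm},\qquad
T_{lm}=\bxi_l^\top\bfeta_m=\sum_{B,B'\ne\emptyset}(\bxi_l^B)^\top\bfeta_m^{B'}.
\end{equation}
The term indexed by $(B,B')$ belongs to the Hoeffding component $B\cup B'$ with respect to $Z_1,\dots,Z_n$. By Lemma \ref{lem:cov} and the independence of the two margins, terms with different $(l,m,B,B')$ are orthogonal. Write $b'=|B'|$. Then \eqref{eq:hoeffding} gives \eqref{eq:diag} with
\begin{equation}\label{eq:tau}
\tau_{lm}(k)=\sum_{|B\cup B'|>k}x_l(b)\,x_m(b')\,\tr(N_{l,B}N_{m,B'}).
\end{equation}

For each $i$, the numbers $x_l(b)$, $B\ni i$, form the law of the union of $\{i\}$ with a uniform $J_l$-subset of $[n]\setminus\{i\}$. Consequently,
\begin{equation}\label{eq:model}
\sum_{|B\cup B'|>k}x_l(b)x_m(b')|B\cap B'|=n\Prob(K_{lm}>k),\qquad
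\sum_{|B|=b}x_l(b)\frac bn=\Prob(J_l=b-1).
\end{equation}
The first identity also holds for $k=0$. We shall further use
\begin{gather}
\sum_Bx_l(b)HI_BH=H,\qquad \sum_Bx_l(b)N_{l,B}=\E\,\bxi_l\bxi_l^\top=\frac n{n-1}H,\label{eq:sums}\\
\tr(HI_BH\,HI_{B'}H)=\sum_{i\in B,\,j\in B'}H_{ij}^2=\Big(1-\frac2n\Big)|B\cap B'|+\frac{bb'}{n^2}.\label{eq:trace}
\end{gather}

To prove \eqref{eq:compare}, use \eqref{eq:HIH} to write $N_{l,B}=HI_BH+\epsilon_l(b)\Lambda_B$, where $\epsilon_l(b)=\theta_l(b)-1+b/n$. The definition of $\theta_l$ and \eqref{eq:theta} give $-b(b-1)/\lambda_l\le\epsilon_l(b)\le3b/n$. By \eqref{eq:model},
\[
\sum_Bx_l(b)|\epsilon_l(b)|\le3+n\mu_l/\lambda_l\le4 .
\]
By \eqref{eq:trace}, the difference $\tr(N_{l,B}N_{m,B'})-|B\cap B'|$ equals
\[
-\frac2n|B\cap B'|+\frac{bb'}{n^2}+\epsilon_l(b)\,\tr(\Lambda_BN_{m,B'})+\epsilon_m(b')\,\tr(HI_BH\Lambda_{B'}).
\]
Both traces are nonnegative, since the matrices are positive semidefinite. Multiply the absolute values of the four terms by $x_l(b)x_m(b')$ and sum over all $B,B'$. By \eqref{eq:model} and \eqref{eq:sums}, the results are at most $2$, $1$, $4n/(n-1)$ and $4$. Their total is at most $13$.

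It remains to prove \eqref{eq:low}. Put $d=\max(l,m)$ and $\nu=d^2/n$. Since $\tau_{lm}(k)\le\E T_{lm}^2=n^2/(n-1)$, we may assume $d^2\le nk/16$. All sets in \eqref{eq:tau} then have size at most $d+1\le2d\le n/2$. By \eqref{eq:HIH} and \eqref{eq:theta}, $N_{l,B}\le4HI_BH$ in the positive semidefinite order, and likewise for $N_{m,B'}$. With $\tilde J=|D|+|D'|$, formulas \eqref{eq:model} and \eqref{eq:trace} give
\[
\tau_{lm}(k)\le16\big\{n\Prob(\tilde J\ge k)+\Prob(\tilde J\ge k-1)\big\}.
\]
By Lemma \ref{lem:K}, $\mu_l\le2\nu$ and $\E(J_l)_2\le\mu_l^2$, and likewise for $m$. Hence $\E\tilde J\le4\nu$ and $\E(\tilde J)_2\le16\nu^2$. Markov's inequality gives $\Prob(\tilde J\ge j)\le32\nu^2/j^2$ for $j\ge2$. It also gives $\Prob(\tilde J\ge1)\le4\nu\le4n\nu^2$, which covers the second term when $k=2$. Thus $\tau_{lm}(k)\le Cn\nu^2/k^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
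Since $\E\varphi_n=0$,
\begin{equation}\label{eq:phi}
\varphi_n=-\frac{3n}{n^2-1}\sum_{l,m\ge1}c_{lm}T_{lm}.
\end{equation}
By Theorem \ref{thm:general} and Lemma \ref{lem:coef},
\begin{equation}\label{eq:sum}
\cE_k(\varphi_n)=\frac{9n^3}{(n^2-1)^2}\sum_{l=1}^{n-1}e_l,\qquad
e_l:=\sum_{m\ge1}c_{lm}^2\frac{\tau_{lm}(k)}n\le C\min\{l^{-4},(nk)^{-2}\}.
\end{equation}
Put $e_l=0$ for $l\notin[n-1]$. Only $m\in\{l-2,l,l+2\}$ contribute to $e_l$. By \eqref{eq:compare}, $\tau_{lm}(k)/n$ has the same limits as $\Prob(K_{lm}>k)$.

For uniformity, it suffices to show that every sequence $k=k_n$ has a subsequence along which \eqref{eq:main} holds. We may thus assume that $k/n$ converges, and that each of $k$ and $\bar k=n-k$ is constant or tends to infinity. Let $G_j$ be a gamma variable with shape $j$ and unit scale. We use $\Prob(\mathrm{Poisson}(t)\ge j)=\Prob(G_j\le t)$ and $\Gamma(j+t)/\Gamma(j)\sim j^t$ as $j\to\infty$.

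\medskip\noindent\emph{Case 1: $k/n\to0$.}
Fix $y>0$ and let $l=\lceil y\sqrt{nk}\rceil$. Then $l\to\infty$ and $l/n\to0$.

If $k$ is constant, the factorial moments in Lemma \ref{lem:K} show that $|D|$ and $|D'|$ converge in law to Poisson variables with mean $ky^2$. Also $\E|D\cap D'|=\mu_l\mu_m/(n-1)\to0$. Hence $\Prob(K_{lm}>k)\to f(y):=\Prob(G_k\le2ky^2)$. If $k\to\infty$, then $\E K_{lm}\sim2ky^2$ and $\Var K_{lm}=O(k)$. The limit is then $f(y):=\mathbb I(2y^2>1)$, except possibly at one point.

By \eqref{eq:weight}, $(nk)^2e_l\to\frac3{32}y^{-4}f(y)$. By \eqref{eq:sum}, $(nk)^2e_l\le C\min(1,y^{-4})$. Dominated convergence gives
\[
\cE_k(\varphi_n)\sim\frac9n(nk)^{-3/2}\,\frac3{32}\int_0^\infty y^{-4}f(y)\,dy .
\]
The integral equals $\frac13\E\{(2k/G_k)^{3/2}\}=\frac13(2k)^{3/2}\Gamma(k-\frac32)/\Gamma(k)$ for constant $k$, and $\frac132^{3/2}$ otherwise. In both situations,
\[
\cE_k(\varphi_n)\sim\frac{9\sqrt2}{16}\,\frac{\Gamma(k-\frac32)}{\Gamma(k)}\,n^{-5/2}.
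\]
This is \eqref{eq:main}, since $\omega\to1$.

\medskip\noindent\emph{Case 2: $k/n\to\kappa\in(0,1)$.}
Fix $x\in(0,1)$ and let $l=\lceil xn\rceil$. By Lemma \ref{lem:K}, $K_{lm}/n\to1-(1-x^2)^2$ in probability. This limit exceeds $\kappa$ exactly when $x>x_0$, where $x_0^2=1-\omega_0$ and $\omega_0=\sqrt{1-\kappa}$. The numbers $n^4e_l$ are bounded by \eqref{eq:sum}. Therefore
\begin{align*}
n^4\cE_k(\varphi_n)\to\frac9{32}\int_{x_0}^1(3x^{-4}+2x^{-2}+3)\,dx
&=\frac9{32}\,\frac{(1-x_0^2)(1+3x_0^2)}{x_0^3}\\
&=\frac9{32}\,\frac{\omega_0(4-3\omega_0)(1+\omega_0)^{3/2}}{\kappa^{3/2}},
\end{align*}
which is \eqref{eq:main}.

\medskip\noindent\emph{Case 3: $k/n\to1$.}
Fix $y>0$ and let $l=n-\lceil y\sqrt{n\bar k}\rceil$. Then $l/n\to1$, and both $\bar\mu_l$ and $\bar\mu_m$ are asymptotic to $2y\sqrt{n\bar k}$. By Lemma \ref{lem:K}, the complements of $D$ and $D'$ in $[n-1]$ have sizes $(1+o_p(1))\,2y\sqrt{n\bar k}$. Their intersection has size $n-K_{lm}$.

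If $\bar k$ is constant, the Poisson limit of the hypergeometric law gives
\[
\Prob(K_{lm}>k)=\Prob(n-K_{lm}<\bar k)\to f(y):=\Prob(G_{\bar k}>4\bar ky^2).
\]
If $\bar k\to\infty$, then $\E(n-K_{lm})\sim4\bar ky^2$ and $\Var K_{lm}=O(\bar k)$. The limit is then $f(y):=\mathbb I(4y^2<1)$, except possibly at one point. By \eqref{eq:weight}, $n^4e_l\to f(y)/4$.

We need a dominating function, so now let $y>0$ be arbitrary. By \eqref{eq:tau}, $\tau_{lm}(k)=0$ unless $l+m+2>k$. For large $n$, only $l\ge n/3$ contribute, and for these $n^4c_{lm}^2\le C$ and $y^2\le n$. Since $n-m\ge(n-l)/3$, Lemma \ref{lem:K} gives
\[
\E(n-K_{lm})\ge\frac{(n-l)^2}{12n}\ge\frac{\bar ky^2}{12}.
\]
For $y^2\ge24$, Chebyshev's inequality yields $\Prob(n-K_{lm}<\bar k)\le28/\E(n-K_{lm})\le Cy^{-2}$. Together with \eqref{eq:compare} and $1/n\le y^{-2}$, this shows $n^4e_l\le C\min(1,y^{-2})$. Hence
\[
\cE_k(\varphi_n)\sim\frac9{4n^5}\sqrt{n\bar k}\int_0^\infty f(y)\,dy .
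\]
The integral equals $\frac12\E\sqrt{G_{\bar k}/\bar k}$ for constant $\bar k$, and $\frac12$ otherwise. Thus
\[
\cE_k(\varphi_n)\sim\frac98\,\frac{\Gamma(\bar k+\frac12)}{\Gamma(\bar k)}\,n^{-9/2},
\]
which is \eqref{eq:main}, since $\omega\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:third}}]
Let $g$ be a Lipschitz function on $[0,1]^2$ that integrates to zero in each variable, with partial derivatives $g_u$ and $g_v$. Define
\begin{align*}
Q(g)=\sum_ig(Z_i)+\frac1{n-1}\sum_{i\ne j}\Big\{&-g(U_i,V_j)+\big[g_u(Z_i)\zeta_{U_i}(U_j)+g(U_j,V_i)\big]\\
&+\big[g_v(Z_i)\zeta_{V_i}(V_j)+g(U_i,V_j)\big]\Big\}.
\end{align*}
Almost everywhere, $h_u(u,v)=2\zeta_u(v)$ and $h_v(u,v)=2\zeta_v(u)$. Hence $\varphi_n'''=-3Q(h)/(n+1)$.

Integration by parts gives $\int_0^1g_u(u,v)\zeta_u(w)\,du=-g(w,v)$. It follows that each square bracket integrates to zero in each of its three variables. The terms $g(Z_i)$, $g(U_i,V_j)$ and the brackets involve different subsets of the $2n$ variables, so they are all orthogonal. The first bracket has second moment $\iint u(1-u)g_u^2-\iint g^2$, and similarly for the second.

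Let $g_{lm}$ be the Legendre coefficients of $g$. The functions $L_l'/\sqrt{\lambda_l}$ form an orthonormal basis for the weight $u(1-u)$, and $\{u(1-u)L_l'\}'=-\lambda_lL_l$. Parseval's identity therefore gives $\iint u(1-u)g_u^2=\sum\lambda_lg_{lm}^2$. Consequently,
\begin{equation}\label{eq:Q}
\E\,Q(g)^2\le C\sum_{l,m\ge1}(n+\lambda_l+\lambda_m)\,g_{lm}^2 .
\end{equation}

In \eqref{eq:Tlm}, keep the terms with $|B\cup B'|\le2$, except those with $B=B'$ and $|B|=2$. Call the result $T_{lm}^\circ$. By \eqref{eq:expansion},
\[
\bxi_l^{\{i\}}=\frac n{n-1}\sqrt{\beta_l}\,L_l(U_i)\,H\mathbf 1_{\{i\}},\qquad
\big(\bxi_l^{\{i,j\}}\big)_i=\frac{\sqrt{\beta_l}}{n-1}\big\{L_l'(U_i)\zeta_{U_i}(U_j)+L_l(U_j)\big\},
\]
and likewise for $\bfeta_m$. The scalar product of $H\mathbf 1_{\{i\}}$ with a centred vector is the $i$th coordinate of that vector. Thus $T_{lm}^\circ=\frac n{n-1}\sqrt{\beta_l\beta_m}\,Q(L_l\otimes L_m)$. Replacing $T_{lm}$ by $T_{lm}^\circ$ in \eqref{eq:phi} produces
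\[
\varphi_n^\circ=-\frac3{n+1}Q(h_n),\qquad
h_n=\frac{n^2}{(n-1)^2}\sum_{l,m=1}^{n-1}\sqrt{\beta_l\beta_m}\,c_{lm}\,L_l\otimes L_m .
\]
By Lemma \ref{lem:cov} and \eqref{eq:theta}, the terms of $T_{lm}$ with $B=B'$ and $|B|=2$ have total second moment at most
\[
5\binom n2x_l(2)x_m(2)\le C\,\Prob(J_l=1)\le C\lambda_l/n .
\]
Orthogonality, Lemma \ref{lem:coef} and Theorem \ref{thm:main} now give
\[
\E(\varphi_n-\varphi_n^\circ)^2=\cE_2(\varphi_n)+O(n^{-3})=O(n^{-5/2}).
\]

Next we compare $h_n$ with $h$. For fixed $l$, $p_l(nu)\to L_l(u)$ uniformly on $[0,1]$, because the moments of the underlying measures converge. So the Legendre coefficients of $h$ with $l,m\ge1$ are the limits of \eqref{eq:c} as $n\to\infty$. They are $O(l^{-2})$, and for $l,m\le n-1$ they differ from $c_{lm}$ by at most $Cn^{-2}$. Also $0\le1-\beta_l\le\lambda_l/n$. Hence the coefficients of $h_n-h$ vanish for $|l-m|>2$, and are otherwise at most $Cl^{-2}\min(1,l^2/n)$ in absolute value. By \eqref{eq:Q},
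\[
\E(\varphi_n^\circ-\varphi_n''')^2\le\frac C{n^2}\sum_{l=1}^\infty\frac{n+l^2}{l^4}\min\Big(1,\frac{l^2}n\Big)^2=O(n^{-5/2}).
\]
This proves the first claim.

Finally, $\iint h^2=2/45$ and $\iint u(1-u)h_u^2=4\int u^2(1-u)^2\,du=6/45$. So $\psi$ has second moment $4/45$. By the orthogonality noted above,
\begin{equation}\label{eq:gaps}
\E(\varphi_n'''-\varphi_n')^2=\frac{9n(n-1)}{(n^2-1)^2}\cdot\frac8{45},\qquad
\E(\varphi_n'''-\varphi_n'')^2=\frac{9n(n-1)}{(n^2-1)^2}\cdot\frac{10}{45}.
\end{equation}
The difference $\varphi_n'''-\varphi_n''$ consists of Hoeffding components with $|A|=2$, so the second quantity equals $\cE_1(\varphi_n''')$. The three limits follow from \eqref{eq:gaps}, the bound $\|\varphi_n-\varphi_n'''\|_2=o(n^{-1})$ and the triangle inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:prob}}]
Split $[n]$ into $k+1$ blocks, each of size at least $n/(2k+2)$, and take an independent copy of the sample. For a set $\mathcal S$ of blocks, let $Z^{\mathcal S}$ be the sample in which these blocks are replaced by their copies. Define
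\[
\Delta T=\sum_{\mathcal S}(-1)^{|\mathcal S|}\,T(Z^{\mathcal S}).
\]
A function of at most $k$ observations misses a block. Hence $\Delta W=0$ for all $W\in\cU_k$, and a union bound gives
\begin{equation}\label{eq:union}
\Prob(|\Delta\varphi_n|\ge x)\le2^{k+1}\,\Prob\big(|\varphi_n-W|\ge2^{-k-1}x\big),\qquad x>0 .
\end{equation}

By orthogonality, $\E(\Delta T)^2=2^{k+1}\sum_A\E(T^A)^2$, where the sum is over the sets $A$ that meet every block. In particular,
\begin{equation}\label{eq:Delta}
\E(\Delta T)^2\le2^{k+1}\cE_k(T),\qquad\text{and also}\qquad\|\Delta T\|_4\le2^{k+1}\|T\|_4 .
\end{equation}
For $T=\varphi_n$, the number $\E(T^A)^2$ depends only on $|A|$. Among the sets of any given size $j>k$, the proportion meeting every block is at least that for $j=k+1$, which is at least $(2k+2)^{-k-1}$. By Theorems \ref{thm:main} and \ref{thm:third}, there is therefore $\delta=\delta(k)>0$ such that $\Xi=\Delta\varphi_n/\varepsilon_n$ satisfies $\|\Xi\|_2\ge3\delta$ for large $n$.

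We claim that, for large $n$,
\begin{equation}\label{eq:split}
\Xi=\Xi_1+\Xi_2,\qquad\|\Xi_1\|_4\le C_k,\qquad\|\Xi_2\|_2\le\delta,
\end{equation}
where $C_k$ depends only on $k$. Given this, the event $\Omega=\{|\Xi|\ge\delta\}$ satisfies
\[
3\delta\le\|\Xi\|_2\le\delta+\|\Xi\,\mathbb I_\Omega\|_2\le2\delta+C_k\Prob(\Omega)^{1/4}.
\]
So $\Prob(\Omega)\ge(\delta/C_k)^4$, and \eqref{eq:union} proves the theorem. It remains to prove \eqref{eq:split}.

For $k=1$, take $\Xi_1=n\Delta(\varphi_n'''-\varphi_n'')$ and $\Xi_2=n\Delta(\varphi_n-\varphi_n''')$. Then $\|\Xi_2\|_2\to0$ by Theorem \ref{thm:third}. We have $(n^2-1)(\varphi_n'''-\varphi_n'')=\sum_{i\ne j}q(Z_i,Z_j)$, where $q$ is a fixed bounded kernel that integrates to zero in each argument. In the fourth moment of this sum, a product has nonzero expectation only if each of its indices occurs at least twice. There are $O(n^4)$ such products, so $\|\Xi_1\|_4=O(1)$.

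For $k\ge2$, we smooth the score. Let $a(r,s)=\sum_{l,m\ge1}c_{lm}p_l(r)p_m(s)$. This is $|r-s|/n$ with its rows and columns centred, so it is $(2/n)$-Lipschitz in $r$. Put $t=t_0/n$, where $t_0\ge1$ is chosen below. Let $a_2=e^{t\mathcal A}a$, with $\mathcal A$ acting on the first variable, and let $a_1=a-a_2$. By Lemma \ref{lem:poly}(a), their coefficients are $c_{lm}e^{-t\lambda_l}$ and $c_{lm}(1-e^{-t\lambda_l})$ respectively. For $j=1,2$, define
\[
\varphi_{n,j}=-\frac{3n}{n^2-1}\sum_ia_j(R_i,S_i),\qquad\Xi_j=n^{5/4}\Delta\varphi_{n,j}.
\]
By \eqref{eq:phi}, $\Xi=\Xi_1+\Xi_2$. By \eqref{eq:low} and Lemma \ref{lem:coef},
\[
\cE_k(\varphi_{n,2})\le\frac C{n^3}\sum_{l\ge1}e^{-2t\lambda_l}\le C\,t_0^{-1/2}n^{-5/2}.
\]
In view of \eqref{eq:Delta}, we can fix $t_0=t_0(k)$ so large that $\|\Xi_2\|_2\le\delta$.

Let $(\rho_t)$ be the Markov chain with generator $\mathcal A$, started at $r$. For $f(x)=(x-r)^2$,
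\[
\mathcal Af(x)=x(n-x)+(x-1)(n-x+1)+2(x-r)(n+1-2x)\le3n^2 .
\]
Thus $\E(\rho_t-r)^2\le3n^2t$. Since $a_1(r,s)=\E\{a(r,s)-a(\rho_t,s)\}$, this gives $\max a_1^2\le12t_0/n$. Moreover,
\[
\frac1n\sum_{r,s}a_1(r,s)^2\le Cn\sum_{l\ge1}l^{-4}\min(1,tl^2)^2\le C\,t_0^{3/2}n^{-1/2}.
\]
Lemma \ref{lem:four} now gives $\|\varphi_{n,1}\|_4=O(n^{-5/4})$, with a constant depending only on $k$. By \eqref{eq:Delta}, $\|\Xi_1\|_4\le C_k$. This proves \eqref{eq:split} and completes the proof.
\end{proof}

\end{document}
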